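\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\tr{\operatorname{tr}}
\def\Pow{\operatorname{Pow}}
\def\ent{\mathsf h}
\def\Sig{\bm\Sigma}
\def\hS{\widehat{\bm\Sigma}}
\def\I{\mathbf I}
\def\A{\mathbf A}
\def\B{\mathbf B}
\def\R{\mathbf R}
\def\W{\mathbf W}
\def\X{\mathbf X}
\def\Z{\mathbf Z}
\def\PP{\mathbf P}
\def\D{\bm D}
\def\e{\bm e}
\def\f{\bm f}
\def\w{\bm w}
\def\z{\bm z}
\def\cC{\mathcal C}
\def\cD{\mathcal D}
\def\cF{\mathcal F}
\def\cS{\mathcal S}
\def\cW{\mathcal W}
\allowdisplaybreaks

\begin{document}

\title{Linear Factor Adjustment Is Asymptotically Complete\\ for Sparse Mutual Fund Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factor-adjusted procedures for selecting skilled funds subtract from each fund a linear combination of the others and then test the funds one at a time. We ask whether any other use of an unknown dependence structure can do better. The errors are normal scale mixtures with finite variance. Their scatter matrix is arbitrary, apart from a bounded average variance and a smallest eigenvalue bounded away from zero. Each of $N$ funds has a nonzero alpha with probability $\pi$, where $\pi\to0$ and $N\pi\to\infty$, and there are $T=O(N)$ months. We prove that the answer is no when $\log(1/\pi)=o(T)$. For every selection procedure whose false discovery proportion stays away from one, and every $\epsilon>0$, some linear adjustment with $\epsilon T$ additional months has asymptotically at least the same power, at all scatter matrices simultaneously. The adjusted procedure controls the false discovery rate in finite samples. The underlying power bound fails when $\log(1/\pi)$ is proportional to $T$. We prove that the dominating adjustment exists, but not that it can be computed efficiently.
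\end{abstract}

\section{Introduction}
A fund is called skilled if its intercept, or alpha, in a linear factor pricing model is positive. Since \cite{BSW}, the search for such funds has been treated as a multiple testing problem, with the false discovery rate (FDR) of \cite{BH} as the error criterion. Track records are short, returns have heavy tails, and the residuals of different funds remain dependent after the observed factors have been removed.

Dependence can also be a source of power, because the returns of other funds reveal part of a fund's luck. The usual way to exploit it is factor adjustment \citep{FHG,LD,Farm,GLX}. \cite{WFZW} made this approach robust. Their FSS-BH procedure removes the leading components of a spatial Kendall's tau matrix and applies the Benjamini--Hochberg (BH) rule to spatial-sign statistics. They ask for procedures that cope with heavy tails and with latent factors of any strength. Their theory covers a fixed number of pervasive factors and concerns FDR control.

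These methods share one design. Each fund is \emph{hedged} with a portfolio of other funds learned from the data, and the hedged funds are tested separately. The peer benchmarks of \cite{HKKW} have the same form. A general procedure could do much more. It could average likelihoods over many plausible covariance matrices, or check a fund against every peer group compatible with the data. This raises a basic question: does the restriction to one linear hedge per fund lose power?

The optimality results that we know of do not settle this question. \cite{ACR} find the sharp sparse testing boundary for independent noise. \cite{HJ} and \cite{LZ} obtain optimality results for linear transformations when the precision matrix is structured and either known or accurately estimable. \cite{WZHO} attain oracle power in a factor model with consistently estimated loadings. \cite{GC} prove Bayes optimality for a known one-factor covariance. \cite{ZSF} show that inverse-norm weighting is optimal within a class of radially weighted fund selection procedures. The difficult case is that of a covariance matrix which can be learned only in part. Then the oracle is out of reach and no longer serves as a benchmark.

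We answer the question for sparse alphas, without any structural model for the covariance matrix. Suppose that the errors are normal scale mixtures, that the scatter matrix has bounded average variance and eigenvalues bounded away from zero, and that a random proportion $\pi$ of the funds have nonzero alphas. Let $\pi\to0$, $N\pi\to\infty$ and $\log(1/\pi)=o(T)$. Our main result, Theorem~\ref{th3}, attaches to every procedure a rule for learning hedges. At every scatter matrix, the power of the procedure is asymptotically at most the proportion of skilled funds whose alpha exceeds an explicit multiple of their hedged volatility. For $T=O(N)$, a hedged BH procedure (H-BH) attains this proportion with an arbitrarily small fraction of extra months, and it controls the FDR in finite samples. Linear factor adjustments thus form an asymptotically complete class. Theorem~\ref{th4} shows that the power bound fails if $\log(1/\pi)=cT$, for every $c>0$.

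The proof uses an entropy inequality for mixtures of centered normal laws, stated in terms of the log-determinant of a Stein kernel. For related uses of Stein kernels, see \cite{LNP} and \cite{Fathi}. We prove it by the mass transport method of \cite{CE} and \cite{Serre}. We also use a pigeonhole choice of the sample size, in the spirit of \cite{Mon} and \cite{RT}.

Section~\ref{sec2} introduces the model and H-BH. Section~\ref{sec3} gives the complete class theorem, its consequences and its sharpness. Section~\ref{sec4} concludes, and the Appendix contains the proofs.

\textsc{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\e_i$ for a coordinate vector and $a_+=\max(a,0)$. Differential entropy, discrete entropy and mutual information are $\ent$, $H$ and $I(\cdot\,;\cdot)$. The entropy of $N(\bm0,\I_N)$ is $c_N$. Limits are taken as $T\to\infty$, and the constants $C,c_1,c_2,\dots$ do not depend on $T$.

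\section{Hedged Mutual Fund Selection Procedure}\label{sec2}
The returns of $N$ funds in month $t$ follow the linear factor pricing model
\begin{equation}\label{model}
\bm Y_t=\bm\alpha+\B\f_t+\bm\varepsilon_t ,
\end{equation}
where $\f_t\in\mathbb R^p$ is observed, $p$ is fixed and $\B$ is unknown. Put $\tilde\f_t=(1,\f_t^\top)^\top$. We test $H_{0i}:\alpha_i\le0$ against $H_{1i}:\alpha_i>0$ for $i=1,\dots,N$. If $\mathcal A=\{i:\alpha_i>0\}$ and $\widehat{\mathcal A}$ is the selected set, then
\[
\mathrm{FDP}=\frac{|\widehat{\mathcal A}\setminus\mathcal A|}{|\widehat{\mathcal A}|\vee1},\qquad
\mathrm{TDP}=\frac{|\widehat{\mathcal A}\cap\mathcal A|}{|\mathcal A|\vee1},\qquad \mathrm{FDR}=\E(\mathrm{FDP}).
\]

Our procedure uses a main window of $T$ months and a reserve of $(3p+6)h$ further months. The reserve has three parts.
\begin{itemize}
\item There are $h$ \emph{pilot months}.
\item There are $2h$ blocks of $p+2$ months. In each block, use its factor values to choose a unit vector $(a_t)$ with $\sum a_t\tilde\f_t=\bm0$, and form $\sum a_t\bm Y_t$. This contrast is free of $\bm\alpha$ and $\B$. We call $\D_1,\dots,\D_h$ the \emph{learning contrasts} and $\D_{h+1},\dots,\D_{2h}$ the \emph{scale contrasts}.
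\item There are $h$ blocks of $p+1$ months. Here the unit vector satisfies $\sum a_t\f_t=\bm0$ and $\sum a_t\ge0$. This gives the \emph{test contrasts} $\D^*_1,\dots,\D^*_h$.
\end{itemize}

A \emph{hedge} is an $N\times N$ matrix $\W$ with unit diagonal and $\|\W\|\le K$. Its $i$-th row $\w_i^\top$ holds one unit of fund $i$ together with positions in the other funds. A \emph{hedge rule} $\cW$ is a possibly randomized function that returns a hedge. Its inputs are $\f_1,\dots,\f_T$, the least squares residuals of $\bm Y_t$ on $\tilde\f_t$ in the main window, and the learning contrasts. For example, the adjustment in FSS-BH multiplies the projected returns by $\I_N-N^{-1}\widehat{\bm\Gamma}\widehat{\bm\Gamma}^\top$, where $\widehat{\bm\Gamma}$ holds the estimated loadings. After scaling, the rows of this matrix are portfolios of the above kind.

\begin{algorithm}[ht]
\caption{H-BH with hedge rule $\cW$ and level $\gamma$}
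\begin{algorithmic}[1]
\State Compute the hedge $\W$.
\State Let $\PP$ project onto the orthogonal complement of the pilot return vectors. Put $\hat v_t=\|\PP\bm Y_t\|$ for $t\le T$, and form the spatial signs $\bm U_b=\D_b/\|\PP\D_b\|$ for $h<b\le2h$.
\State Regress $\w_i^\top\bm Y_t$ on $\tilde\f_t$ in the main window, with weights $\hat v_t^{-2}$. Let $\hat\alpha_i$ be the intercept and $T\tilde\sigma_i^2$ the weighted residual sum of squares. Put $\hat\sigma_i^2=h^{-1}\sum_{b>h}(\w_i^\top\bm U_b)^2$.
\State Let $r_i$ be the rank of $\hat\alpha_i/(\hat\sigma_i+K^{-2}\tilde\sigma_i)$, with rank $1$ for the largest. Resolve ties and undefined values by a fixed convention.
\State Put $S_i=\sum_{b\le h}\operatorname{sgn}(D^*_{bi})$ and $p_i=\exp\{-(S_i)_+^2/(2h)\}$.
\State Apply the BH rule at level $\gamma$ to $q_i=\sqrt{p_i}\,(r_i/N)\log^2(e^2N/r_i)$. That is, select the $\hat k$ smallest, where $\hat k=\max(\{0\}\cup\{k:q_{(k)}\le\gamma k/N\})$.
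\end{algorithmic}
\end{algorithm}

The weights in Step 3 are a version of inverse-norm weighting \citep{FLM,ZSF}. The last two steps combine the screen-and-clean idea of \cite{WR} with the weighted e-BH rule of \cite{WRam}. Validity therefore requires very little.

\begin{theorem}\label{th1}
Suppose that, given the factors, the vectors $\bm\varepsilon_t$ are independent and each $\varepsilon_{it}$ is symmetric about zero. Then $\mathrm{FDR}_{\text{H-BH}}\le\gamma$ for all $N,T,h,\bm\alpha,\B$ and every hedge rule.
\end{theorem}

To study power we use the following conditions.
\begin{itemize}
\item[(C1)] $\bm\varepsilon_t=v_t\Sig^{1/2}\bm g_t$, where the $\bm g_t$ are i.i.d.\ $N(\bm0,\I_N)$. The pairs $(\f_t,v_t)$ are i.i.d.\ with a fixed law and independent of the $\bm g_t$. The law of $\f_t$ is not supported on an affine hyperplane, $v_t>0$, $\E v_t^2<\infty$ and $\E\|\tilde\f_t/v_t\|^4<\infty$.
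\item[(C2)] For a fixed $\kappa>1$, $\Sig$ belongs to $\cC=\{\Sig:\lambda_{\min}(\Sig)\ge1/\kappa,\ \tr\Sig\le\kappa N\}$.
\item[(C3)] Let $\ell=\log(1/\pi)$ and $\omega=\min_{\bm b}\E\{(1-\bm b^\top\f_t)^2/v_t^2\}$. Then
\[
\alpha_i=\theta_i\sqrt{2\ell/(\omega T)},
\]
where the $\theta_i$ are i.i.d.\ and independent of the factors and errors. Each $\theta_i$ is zero with probability $1-\pi$ and is otherwise drawn from $\nu$. The law $\nu$ is fixed, has no atoms and has bounded support, and $\nu(0,\infty)>0$.
\item[(C4)] $\pi\to0$, $N\pi\to\infty$ and $\ell=o(T)$.
\item[(C5)] $h=\lceil\epsilon T\rceil$ for a fixed $\epsilon>0$, $K\to\infty$ and $K^4=o(\ell)$.
\end{itemize}
Condition (C1) allows the normal, multivariate $t_3$ and normal mixture errors simulated by \cite{WFZW}. Condition (C2) allows any number of latent factors, weak or pervasive, with no eigenvalue gap and no sparsity. Condition (C3) allows negative alphas. There is no upper bound on $N$.

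Let $G(\sigma)=\nu(\sigma,\infty)/\nu(0,\infty)$ for $\sigma\ge0$. The \emph{value} of a hedge rule is
\begin{equation}\label{value}
V(\cW,\Sig)=\frac1N\sum_{i=1}^N\E\,G(\sigma_i),\qquad \sigma_i^2=\w_i^\top\Sig\w_i .
\end{equation}
Here $\sigma_i$ is the out-of-sample scale of the hedged fund. So $V$ is the probability that a randomly chosen skilled fund has $\alpha_i>\sigma_i\sqrt{2\ell/(\omega T)}$.

\begin{theorem}\label{th2}
Suppose that (C1)--(C5) hold, $h\le N/2$ and $\gamma\ge1/\ell$. Then H-BH satisfies $\E(\mathrm{TDP})\ge V(\cW,\Sig)-o(1)$, uniformly over $\Sig\in\cC$, $\B$ and hedge rules $\cW$.
\end{theorem}

When $T=O(N)$, the requirement $h\le N/2$ holds for all small $\epsilon$.

\section{Completeness of Factor-Adjusted Procedures}\label{sec3}
A \emph{procedure} $\delta$ is any possibly randomized map from $(\bm Y_t,\f_t,v_t)_{t\le T}$ to sets of funds. It may use the volatilities $v_t$, which H-BH does not observe. It may also be designed for a given $\pi$, $\nu$ and covariance model. Fix $\bar\gamma\in(0,1)$, as close to one as desired, and define
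\[
\Pow(\delta,\Sig)=\inf_{\B}\E\big[\mathrm{TDP}\cdot\mathbb I(\mathrm{FDP}\le\bar\gamma)\big].
\]
The indicator gives no credit to devices such as selecting all funds with probability $\gamma$. If $\delta$ is unaffected by $\B$ and $\P(\mathrm{FDP}>\bar\gamma)\to0$, then $\Pow$ is the usual average power up to $o(1)$.

\begin{theorem}\label{th3}
Suppose that (C1)--(C5) hold. For each $T$, let $\mathcal P$ be any family of at most $e^{o(T)}$ procedures. There is a sequence of hedge rules $\cW$ such that
\begin{equation}\label{main}
\max_{\delta\in\mathcal P}\Pow(\delta,\Sig)\le V(\cW,\Sig)+o(1)\qquad\text{uniformly over }\Sig\in\cC .
\end{equation}
If also $h\le N/2$, then H-BH with this rule and any level $1/\ell\le\gamma\to0$ satisfies
\[
\liminf_{T\to\infty}\ \inf_{\Sig\in\cC}\Big\{\Pow(\text{H-BH},\Sig)-\max_{\delta\in\mathcal P}\Pow(\delta,\Sig)\Big\}\ge0 .
\]
\end{theorem}

The rule $\cW$ may depend on $\mathcal P$, $\pi$, $\nu$, $\kappa$ and the law of $(\f_t,v_t)$, but not on $\Sig$. The comparison holds at every scatter matrix, which is stronger than a minimax or Bayes statement. H-BH uses $T+(3p+6)\lceil\epsilon T\rceil$ months, and $\epsilon$ is arbitrarily small.

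The idea of the proof is as follows. Put a prior on $\Sig$, and hedge with the rows of the inverse posterior mean. Split off a small independent part of the noise of each fund, and regard it as a message to be decoded from the panel. Any test of a single alpha yields a decoder, and so does the hedge. The entropy inequality shows that the hedge already extracts almost all the information in the panel. Hence a test can rarely succeed on a fund for which the hedge fails. A separation argument then removes the prior.

Theorem~\ref{th3} reduces optimal fund selection to linear prediction. Let $\sigma_i^*=(\Sig^{-1})_{ii}^{-1/2}$, which is the minimum of $(\w^\top\Sig\w)^{1/2}$ over vectors with $i$-th entry one. The \emph{oracle power} is $V^*(\Sig)=N^{-1}\sum_iG(\sigma_i^*)$.

\begin{corollary}\label{cor}
Suppose that (C1)--(C5) hold and $h\le N/2$. Let $\cD\subset\cC$ be arbitrary.

(i) Let $M(T')$ be the supremum of $\inf_{\Sig\in\cD}\Pow(\delta,\Sig)$ over procedures that use $T'$ months, with the alphas of (C3) unchanged. Then
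\[
M(T)-o(1)\le\sup_{\cW}\inf_{\Sig\in\cD}V(\cW,\Sig)\le M\big(T+(3p+6)h\big)+o(1).
\]

(ii) Let $\max_i\Sigma_{ii}\le\kappa$ on $\cD$, and let $G$ be strictly decreasing on $[0,\sqrt\kappa+1]$. If some procedure has $\Pow\ge V^*-o(1)$ uniformly on $\cD$, then some hedge rule satisfies
\[
\sup_{\Sig\in\cD}\frac1N\sum_{i=1}^N\P(\sigma_i>\sigma_i^*+\eta)\to0\qquad\text{for every }\eta>0 .
\]
Conversely, H-BH with such a rule and $\gamma=1/\ell$ has $\Pow\ge V^*-o(1)$ uniformly on $\cD$.
\end{corollary}

Up to the reserve, oracle power is therefore attainable exactly when the regression of a typical fund on the other funds can be learned. Our last result shows that the condition $\ell=o(T)$ cannot be relaxed to $\ell=O(T)$.

\begin{theorem}\label{th4}
Let $c>0$, $\pi=e^{-cT}$ and $\kappa\ge5/2$, and let (C1) hold with $v_t=1$. There exist a law $\nu$ as in (C3), constants $\epsilon,\beta>0$, dimensions $N$ with $N\pi\to\infty$, sets $\cD\subset\cC$ and procedures $\delta$ such that
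\[
\inf_{\Sig\in\cD}\Pow(\delta,\Sig)\to1,\qquad
\limsup_{T\to\infty}\ \sup_{\cW}\inf_{\Sig\in\cD}V(\cW,\Sig)\le1-\beta
\]
for $h=\lceil\epsilon T\rceil$ and any $K$. In particular, \eqref{main} fails.
\end{theorem}

\section{Conclusion}\label{sec4}
Under (C1)--(C4), and with $T=O(N)$, the power gained from dependence by any procedure can also be gained by linear hedging, given slightly more data. For a given covariance model, the search for better selection methods can then be confined to better hedge estimators.

Several questions remain open. The dominating rule is obtained nonconstructively, and we do not know whether a fast procedure is always matched by a fast hedge rule. We also do not know whether the reserve can be removed. The power results do not cover dense alphas or errors outside the class of normal scale mixtures. They are first-order asymptotic statements, and we have not studied H-BH numerically.

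\section{Appendix}
We first record a canonical form under (C1)--(C3). Let $\X$ have rows $\bm x_t^\top=\tilde\f_t^\top/v_t$ for $t\le T$. It has full rank with probability tending to one. The complementary event changes powers by $o(1)$ and is ignored. Put $\omega_T=1/\{(\X^\top\X)^{-1}\}_{11}$ and $\varrho_T^2=\omega_T/(\omega T)$. By (C1), $\varrho_T=1+O_p(T^{-1/2})$. Least squares gives
\[
(\bm Y_1/v_1,\dots,\bm Y_T/v_T)=\widehat{\bm\Theta}\X^\top+\R,\qquad \R\X=\bm0,
\]
and
\begin{equation}\label{canon}
\bm y:=\sqrt{\omega_T}\,\widehat{\bm\Theta}\e_1=\bm\mu+\z_0,\qquad \mu_i=\theta_i\varrho_T\sqrt{2\ell},\qquad \z_0\sim N(\bm0,\Sig).
\end{equation}
Given the factors and $\bm v=(v_1,\dots,v_T)$, the matrix $\R$ and the ordinary residuals determine each other. For $b\le2h$ we have $\D_b=s_b\z_b$. Here the $\z_b\sim N(\bm0,\Sig)$ and the i.i.d.\ scales $s_b=(\sum a_t^2v_t^2)^{1/2}$ are all independent, $\E s_b^2<\infty$ and $\E|\log s_b|<\infty$. For fixed $\Sig$, the objects $\bm\theta$, $\z_0$, $(\X,\R)$ and $\D_1,\dots,\D_{2h}$ are independent.

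We use three further facts. First, $\sigma_i^2\ge1/\kappa$ for every hedge. Second, $G$ is continuous with bounded support, so
\[
\varpi(\eta):=\sup_{\sigma\ge0}\{G((1-\eta)\sigma)-G((1+\eta)\sigma)\}\to0\qquad(\eta\to0).
\]
Third, $|\mathcal A|/\E|\mathcal A|\to1$ in $L^1$. So in expectations the denominator of the TDP may be replaced by $\E|\mathcal A|=N\pi\nu(0,\infty)$, at a cost $o(1)$.

\subsection{Proof of Theorem \ref{th1}}
Condition on the factors and the ranks. If $\alpha_i\le0$, the signs in $S_i$ are independent with nonpositive means. Hoeffding's inequality gives $\P(p_i\le u)\le u$, and hence $\E p_i^{-1/2}\le2$. Every selected fund has $q_i\le\gamma|\widehat{\mathcal A}|/N$. Since $r\log^2(e^2N/r)$ increases on $(0,N]$,
\[
\mathrm{FDR}\le\sum_{i\notin\mathcal A}\E\frac{\gamma}{Nq_i}
\le\sum_{r=1}^N\frac{2\gamma}{r\log^2(e^2N/r)}
\le\int_0^N\frac{2\gamma\,dr}{r\log^2(e^2N/r)}=\gamma .\tag*{$\Box$}
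\]

\subsection{Proof of Theorem \ref{th2}}
It suffices to treat an arbitrary sequence of $\Sig$, $\B$ and $\cW$.

\begin{lemma}\label{vol}
Let $s_0^2=\tr(\PP\Sig)$ and $\Delta_t=s_0^2v_t^2/\hat v_t^2-1$. Under the conditions of Theorem~\ref{th2},
\[
\max_{t\le T}|\Delta_t|=o_p(1),\qquad\sum_{t\le T}\Delta_t^2\|\bm x_t\|^2=O_p(1),\qquad
\max_{h<b\le2h}\big|\|\PP\z_b\|/s_0-1\big|=o_p(1).
\]
\end{lemma}

\emph{Step 1: the ranking statistic.} Let $\bm\Delta=\operatorname{diag}(\Delta_t)$. The weights $\hat v_t^{-2}$ are proportional to $(1+\Delta_t)v_t^{-2}$. Since $\R\X=\bm0$,
\[
\sqrt{\omega_T}\,\hat\alpha_i=\w_i^\top\bm y+\w_i^\top\R\bm b,\qquad
\bm b=\sqrt{\omega_T}\,\bm\Delta\X\{\X^\top(\I+\bm\Delta)\X\}^{-1}\e_1 .
\]
Lemma~\ref{vol} gives $\|\bm b\|=O_p(T^{-1/2})$. Put $\bar\sigma_i^2=\|\R^\top\w_i\|^2/T$ and $\chi_i^2=\sum_{b>h}(\w_i^\top\z_b)^2/(h\sigma_i^2)$. Given $\W$, the variable $h\chi_i^2$ is chi-squared with $h$ degrees of freedom. Lemma~\ref{vol} also gives $s_0\tilde\sigma_i=\{1+o_p(1)\}\bar\sigma_i$ and $s_0\hat\sigma_i=\{1+o_p(1)\}\sigma_i\chi_i$. After multiplication by $\sqrt{\omega_T}/s_0$, the ranking statistic is therefore
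\begin{equation}\label{stat}
T_i=\{1+o_p(1)\}\frac{\w_i^\top\bm\mu+\w_i^\top\z_0+O_p(1)\bar\sigma_i}{\sigma_i\chi_i+K^{-2}\bar\sigma_i},
\end{equation}
where the $o_p$ and $O_p$ terms are uniform in $i$.

\emph{Step 2: few statistics are large.} Fix $\eta\in(0,1/5)$. The last term in the numerator contributes $O_p(K^2)=o_p(\sqrt\ell)$ to $T_i$. So, with probability tending to one, every fund with $T_i>\sqrt{2\ell}$ satisfies one of
\[
|\w_i^\top\bm\mu|>1,\qquad\chi_i<1-\eta,\qquad \w_i^\top\z_0/\sigma_i>(1-2\eta)\sqrt{2\ell}.
\]
The first holds for at most $K^2\|\bm\mu\|^2=O_p(N\pi\ell K^2)$ funds. The expected counts for the other two are at most $Ne^{-h\eta^2/2}=o(N\pi)$ and $N\pi^{1-4\eta}$. Hence
\begin{equation}\label{rank}
\P\big(r_i\le N\pi^{1-5\eta}\text{ for all $i$ with }T_i>\sqrt{2\ell}\big)\to1 .
\end{equation}

\emph{Step 3: well-hedged skilled funds have large statistics.} Fix $\zeta\in(0,1)$ and let
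\[
\mathcal B=\{i:\theta_i>(1+\zeta)\sigma_i,\ \Sigma_{ii}\le1/\zeta\}.
\]
We have $\sum_i\bar\sigma_i^2\le K^2\|\R\|_F^2/T=O_p(K^2N)$. So only $o_p(N)$ funds have $\bar\sigma_i>K^{3/2}$, $|\w_i^\top\z_0|>K\sigma_i$ or $\chi_i>1+\zeta/2$. This set is independent of $\bm\theta$, so it contains $o_p(N\pi)$ members of $\mathcal B$. Given $\W$ and $\X$, the variable $\theta_i$ is independent of $\w_i^\top\bm\mu-\mu_i$. Thus
\[
\E\Big\{\sum_{i:\theta_i\ne0}(\w_i^\top\bm\mu-\mu_i)^2\,\Big|\,\W,\X\Big\}\le\pi(K+1)^2\E(\|\bm\mu\|^2\mid\X)=o_p(N\pi).
\]
On $\mathcal B$, the $\sigma_i$ are bounded away from zero and infinity. By \eqref{stat}, all but $o_p(N\pi)$ members of $\mathcal B$ have $T_i>\sqrt{2\ell}$.

\emph{Step 4: these funds are selected.} With positive probability the $p+1$ vectors $\tilde\f_t$ of a test block are linearly independent, and then $\sum a_t>0$. So for $i\in\mathcal B$, given $\bm\theta$ and $\W$, the signs in $S_i$ are i.i.d.\ with mean at least $c_1\sqrt{\ell/T}$, where $c_1>0$ depends on $\zeta$. By Hoeffding's inequality and (C5), there is $c_2>0$ such that $p_i\le\pi^{c_2}$ with conditional probability at least $1-\pi^{c_2}$.

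Take $\eta<c_2/10$ in \eqref{rank}. All but $o_p(N\pi)$ members of $\mathcal B$ then have
\[
q_i\le\pi^{1-5\eta+c_2/2}(2+\ell)^2\le\gamma\zeta\pi
\]
for large $T$. If there are at least $\zeta N\pi$ such funds, the BH rule selects them all. Hence $|\widehat{\mathcal A}\cap\mathcal A|\ge|\mathcal B|-2\zeta N\pi$ with probability tending to one. At most $\kappa\zeta N$ funds have $\Sigma_{ii}>1/\zeta$, so
\[
\E(\mathrm{TDP})\ge V(\cW,\Sig)-\varpi(\zeta)-C\zeta-o(1).
\]
Letting $\zeta\to0$ completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
\begin{lemma}\label{entropy}
Let $\A$ be a random matrix in a compact set of positive definite matrices, and let $\z\mid\A\sim N(\bm0,\A)$. Then
\[
\ent(\z)\ge c_N+\E\log\det\E(\A\mid\z)-\tfrac12\log\det\E\A .
\]
\end{lemma}

In the next two lemmas, (C1)--(C5) hold and $\Sig$ is drawn from an arbitrary prior on $\cC$, which may change with $T$. For a $\sigma$-field $\mathcal G$, put
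\[
\hS_{\mathcal G}=\E(\Sig\mid\mathcal G)\in\cC,\qquad L(\mathcal G)=\E\log\det\hS_{\mathcal G}-\E\log\det\Sig .
\]
By Jensen's inequality, $L$ decreases as $\mathcal G$ grows, and $0\le L\le2N\log\kappa$. Let $\cF_j$ be generated by $\f_1,\dots,\f_T$, the ordinary residuals and $\D_1,\dots,\D_j$.

\begin{lemma}\label{sat}
There is a nonrandom $m\le h/2$ with the following property. Let $0<\lambda\le1/(2\kappa)$ and $k=O(\ell)$. Given $\Sig$ and all the variables of the model, let $\Z'$ have $k$ independent $N(\bm0,\Sig-\lambda\I)$ columns. Then
\[
L(\cF_m)-L(\cF_m,\bm v,\Z')=o(N).
\]
\end{lemma}

\begin{lemma}\label{tests}
Let $\hS=\hS_{\cF_m}$, $\w_i=\hS^{-1}\e_i/(\hS^{-1})_{ii}$ and $\sigma_i^2=\w_i^\top\Sig\w_i$. Let $\varphi_i:\mathbb R^N\to[0,1]$ be functions that may also depend on $\cS=(\cF_m,\bm v)$, and suppose that $\sum_i\E\varphi_i(\z_0)\le CN\pi$. Then, for every fixed $\theta>0$,
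\[
\frac1N\sum_{i=1}^N\E\Big[\varphi_i\big(\z_0+\theta\varrho_T\sqrt{2\ell}\,\e_i\big)\,(1-\theta^2/\sigma_i^2)_+\Big]\to0 .
\]
\end{lemma}

\emph{Step 1: from a procedure to single tests.} Fix a procedure $\delta$. Let $\X_1$ consist of the last $p$ columns of $\X$. Given $\X$, the returns are equivalent to $\bm y$, $\R$ and
\[
(\bm Y_1/v_1,\dots,\bm Y_T/v_T)\X_1(\X_1^\top\X_1)^{-1}.
\]
This last matrix is $\B$ plus a term that does not involve $\B$. Give $\B$ independent $N(0,\tau^2)$ entries and let $\tau\to\infty$ with $T$ fixed. Deleting that term then changes the joint law of $\bm\theta$ and the data by a vanishing amount in total variation, uniformly on $\cC$. After the deletion, the matrix is independent noise. So, at a cost $o(1)$, we may assume that $\delta$ is a randomized function of $(\bm y,\X,\R)$.

Modify $\delta$ so that it selects nothing whenever it would select more than $2N\pi/(1-\bar\gamma)$ funds. This changes nothing if $\mathrm{FDP}\le\bar\gamma$ and $|\mathcal A|\le2N\pi$. Let $\varphi_i(\z)$ be the probability that the modified procedure selects $i$ when $\bm y=\z+\sum_{j\ne i}\mu_j\e_j$. Here $(\X,\R)$ is held fixed and we average over $\theta_j$, $j\ne i$. For every $\Sig$,
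\[
(1-\pi)\sum_i\E_{\Sig}\varphi_i(\z_0)\le2N\pi/(1-\bar\gamma).
\]
Let $\nu_+$ be $\nu$ conditioned on $(0,\infty)$. Uniformly in $\delta$ and $\Sig$,
\begin{equation}\label{bdef}
\Pow(\delta,\Sig)\le b_\delta(\Sig)+o(1),\qquad
b_\delta(\Sig)=\frac1N\sum_i\int\E_{\Sig}\varphi_i\big(\z_0+\theta\varrho_T\sqrt{2\ell}\,\e_i\big)\,\nu_+(d\theta).
\end{equation}

\emph{Step 2: a hedge rule for each prior.} Take any sequences of procedures $\delta$ and priors $\Pi$. For $\eta\in(0,1)$,
\[
1\le\mathbb I\{\theta>(1-\eta)\sigma_i\}+\eta^{-1}(1-\theta^2/\sigma_i^2)_+ .
\]
Multiply by the test in \eqref{bdef}, and apply Lemma~\ref{tests} and dominated convergence in $\theta$. Since $\varpi(\eta)\to0$, we obtain
\[
\int b_\delta\,d\Pi\le\frac1N\sum_i\E G(\sigma_i)+o(1).
\]
To enforce the norm bound, replace $\w_i$ by $\e_i$ whenever $(\hS^{-1})_{ii}<2\kappa/K$. Then $\|\W\|\le K/2+1\le K$. Since $1/(\hS^{-1})_{ii}\le\widehat\Sigma_{ii}$, at most $2\kappa^2N/K=o(N)$ rows are replaced. The sequences were arbitrary, so there is $\eta_T\to0$ with the following property. For every $\delta$ and $\Pi$, some hedge rule that uses only the first $\lfloor h/2\rfloor$ learning contrasts satisfies
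\begin{equation}\label{bayes}
\int\{V(\cW,\Sig)-b_\delta(\Sig)+\eta_T\}\,\Pi(d\Sig)>0 .
\end{equation}

\emph{Step 3: removing the prior.} Fix $T$ and $\delta$. The law of the data is continuous in $\Sig$ in total variation, and $G$ is uniformly continuous. So the integrands in \eqref{bayes} are continuous on the compact set $\cC$. As $\cW$ varies they form a convex set, because rules may be randomized. Suppose that this set does not meet the open cone of strictly positive continuous functions. The Hahn--Banach and Riesz theorems then give a probability measure $\Pi$ under which all its members have nonpositive integral. This contradicts \eqref{bayes}. Hence some rule $\cW_\delta$ satisfies $V(\cW_\delta,\Sig)\ge b_\delta(\Sig)-\eta_T$ on all of $\cC$.

\emph{Step 4: combining the rules.} Compute the hedge of $\cW_\delta$ for every $\delta\in\mathcal P$. Estimate each $\sigma_i^2$ from the unused learning contrasts, as a median of group means of $(\w_i^\top\D_b)^2/\E s_b^2$. After division by $\sigma_i^2$, these variables have a fixed law with mean one. Fix $\eta\in(0,1)$. For a large constant group size, the resulting estimate of $\sigma_i$ has relative error above $\eta$ with probability at most $e^{-c_3T}$, where $c_3>0$ depends on $\eta$.

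By Markov's inequality and a union bound, this happens for at most $\eta N$ funds in every hedge, except with probability $|\mathcal P|e^{-c_3T}/\eta=o(1)$. Let $\cW$ return the hedge with the largest estimate of $N^{-1}\sum_iG(\sigma_i)$. Uniformly on $\cC$,
\[
V(\cW,\Sig)\ge\max_{\delta\in\mathcal P}V(\cW_\delta,\Sig)-2\eta-2\varpi(\eta)-o(1).
\]
Letting $\eta\to0$ slowly proves \eqref{main}. The second assertion follows from Theorem~\ref{th2}, because Theorem~\ref{th1} gives $\P(\mathrm{FDP}>\bar\gamma)\le\gamma/\bar\gamma\to0$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}
In (i), the first inequality follows from Theorem~\ref{th3}, and the second from Theorems~\ref{th1} and \ref{th2} with $\gamma=1/\ell$. For (ii), note that $\sigma_i\ge\sigma_i^*$ and $\sigma_i^*\le\sqrt\kappa$. The function $G$ is uniformly continuous, and $\min_{0\le\sigma\le\sqrt\kappa}\{G(\sigma)-G(\sigma+\eta)\}>0$. So the displayed condition is equivalent to $\sup_{\cD}(V^*-V)\to0$. The same theorems now give both directions. \hfill$\Box$

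\subsection{Proof of Theorem \ref{th4}}
We use a hidden matching, as in Gaussian database alignment \citep{DCK}. Put $I_0=\log(5/4)$, $\eta=\min(c,1)/1000$, $\epsilon=\eta$ and $M=\lceil e^{(I_0+2\eta)T}\rceil$. Let $N$ be a multiple of $2M$ with $N\pi\to\infty$. Divide the funds into groups, each with two halves of size $M$, and match the two halves of each group. Partners have correlation $0.6$, all other pairs are independent, and all variances equal one. Let $\cD$ be the set of these matrices. Their smallest eigenvalue is $0.4$, so $\cD\subset\cC$. The mutual information between two partners is $I_0$.

\emph{A procedure with full power.} The residuals provide $n=T-p-1$ independent $N(\bm0,\Sig)$ vectors, which are independent of $\bm y$. For each fund $i$, list those $j$ in the opposite half of its group for which the log likelihood ratio of correlation $0.6$ against $0$, computed from these vectors, is at least $n(I_0-\eta)$. By Markov's inequality, the expected length of the list is at most $1+Me^{-n(I_0-\eta)}=O(e^{3\eta T})$. By Chernoff's bound, the list misses the partner with probability at most $e^{-un}$ for some $u>0$.

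Choose $0.9<t_0<t_1<t_2<1$ with $t_0^2+u/c>1$, and let $\nu$ be uniform on $[t_1,t_2]$. Select $i$ if $y_i>t_0\sqrt{2\ell}$ and $y_j\le0.1\sqrt{2\ell}$ for all $j$ on its list.

If a null fund $i$ is selected and its partner $j$ is on the list, then $z_{0i}-0.6z_{0j}>0.84\sqrt{2\ell}$. The left side has standard deviation $0.8$. So a null fund is selected with probability at most $\pi^{1.1}+e^{-un}\pi^{t_0^2}=o(\pi)$. A skilled fund is missed with probability at most $o(1)+O(e^{3\eta T})(\pi+\pi^{0.01})=o(1)$. Hence $\Pow\to1$ uniformly on $\cD$.

\emph{No hedge rule has full value.} Draw the matching uniformly. Its entropy is at least $(N/2)(\log M-1)$. A hedge rule sees at most $(1+\eta)T$ normal vectors. Each has mutual information at most $-\frac12\log\det\Sig=NI_0/2$ with the matching, and they are independent given the matching. Thus
\[
H(\text{matching}\mid\W)\ge(N/2)(\eta T-1).
\]
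Suppose that $\sigma_i\le t_2$, and let $j$ be the partner of $i$. From $\sigma_i^2\ge1+1.2w_{ij}$ we get $|w_{ij}|\ge(1-t_2^2)/2$. Also $\|\w_i\|^2\le5/2$. So $j$ indexes one of the $K_0$ largest entries of $\w_i$ in absolute value, for a constant $K_0$. Let $\beta_T$ be the average of $\P(\sigma_i>t_2)$ over the funds in the first halves. Describing their partners one at a time gives
\[
H(\text{matching}\mid\W)\le(N/2)\{\log(2K_0)+\beta_T\log M\}.
\]
Hence $\beta_T\ge\eta/(I_0+2\eta)-o(1)$, uniformly over rules. Since $G(t_2)=0$, the average of $V(\cW,\Sig)$ over $\cD$ is at most $1-\beta_T/2$. \hfill$\Box$

\subsection{Proof of Lemma \ref{vol}}
Put $\bm\Theta=(\bm\alpha,\B)$. After division by their volatilities, the pilot returns form the matrix $\bm\Theta\X_0^\top+\Sig^{1/2}\mathbf G_0$. Here $\X_0$ is the pilot analogue of $\X$, and $\mathbf G_0$ is standard normal. The projection $\PP$ annihilates this matrix. Multiplying on the right by $\X_0(\X_0^\top\X_0)^{-1}$ gives
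\[
\|\PP\bm\Theta\|^2\le\|\Sig^{1/2}\mathbf G_0\X_0(\X_0^\top\X_0)^{-1}\|_F^2=O_p(N/h).
\]
Multiplying instead by an orthonormal basis of the orthogonal complement of the columns of $\X_0$ gives $\PP\Sig^{1/2}\mathbf G_1=\bm0$, where $\mathbf G_1$ is standard normal with $h-p-1$ columns.

We use the following consequence of \citet[Theorem 10.6]{HMT}, applied with target rank $\lfloor n/2\rfloor$. If $\mathbf G$ is $N\times n$ standard normal, $4\le n\le N$, and $\PP'$ projects onto the orthogonal complement of the range of $\A\mathbf G$, then $\E\|\PP'\A\|\le C\|\A\|_F/\sqrt n$. It gives $\|\PP\Sig^{1/2}\|^2=O_p(N/h)$. Also $s_0^2\ge(N-h)/\kappa\ge N/(2\kappa)$.

Given the pilot months and $\X$, the variables $\xi_t=(\|\PP\Sig^{1/2}\bm g_t\|-s_0)/\|\PP\Sig^{1/2}\|$ are sub-Gaussian with a universal constant, by Gaussian concentration. Since $\PP\bm Y_t/v_t=\PP\bm\Theta\bm x_t+\PP\Sig^{1/2}\bm g_t$,
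\[
\big|\hat v_t/(s_0v_t)-1\big|\le O_p(T^{-1/2})(|\xi_t|+\|\bm x_t\|)\qquad\text{uniformly in }t .
\]
The first two claims follow from $\E\|\bm x_t\|^4<\infty$. The third follows in the same way, without the term $\bm x_t$. \hfill$\Box$

\subsection{Proof of Lemma \ref{entropy}}
An invertible linear change of $\z$ alters both sides by the same amount, so assume $\E\A=\I$. Let $\phi_\A$ be the $N(\bm0,\A)$ density, $\rho=\E\phi_\A$ and $\bm\Psi=\E(\A\phi_\A)$. The matrix field $\bm\Psi$ is smooth and positive definite, and $\operatorname{div}\bm\Psi(\bm x)=-\bm x\rho(\bm x)$. The function $\bm\tau=\bm\Psi/\rho$ is bounded, and $\bm\tau(\z)=\E(\A\mid\z)$.

By the theorems of Brenier and McCann \citep[Theorems 2.12 and 4.8]{Villani}, there is a convex function $\psi$ such that $\nabla\psi(\z)\sim N(\bm0,\I)$ and $\rho=\phi_\I(\nabla\psi)\det\nabla^2\psi$ almost everywhere. Here $\nabla^2\psi$ is the Alexandrov Hessian, and $\psi$ is finite everywhere because $\rho>0$. Taking logarithms and expectations,
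\[
\E\log\det\nabla^2\psi(\z)=c_N-\ent(\z).
\]
The distributional Hessian of $\psi$ exceeds $\nabla^2\psi(\bm x)\,d\bm x$ by a positive semidefinite measure. Take smooth compactly supported functions $0\le\chi_R\uparrow1$ with $\|\nabla\chi_R\|\le C/R$. Then
\[
\int\chi_R\tr(\bm\Psi\nabla^2\psi)\le-\int\nabla\psi^\top\operatorname{div}(\chi_R\bm\Psi)
=\E\{\chi_R(\z)\z^\top\nabla\psi(\z)\}+O(1/R).
\]
Let $R\to\infty$. The Cauchy--Schwarz inequality gives $\E\tr\{\bm\tau(\z)\nabla^2\psi(\z)\}\le N$. A product of two positive definite matrices has positive eigenvalues, so $\log\det(\bm\tau\nabla^2\psi)\le\tr(\bm\tau\nabla^2\psi)-N$. Hence $\E\log\det\bm\tau(\z)+c_N-\ent(\z)\le0$. \hfill$\Box$

\subsection{Proof of Lemma \ref{sat}}
We repeatedly use that the normal law maximizes entropy for given second moments.

\emph{Step 1: the additional information is small.} Let $\iota=I(v_1;v_1\bm g_1)$. For $\eta>0$, the integer variable $\lfloor\eta^{-1}\log v_1\rfloor$ has a finite mean, and therefore finite entropy. Given this variable, $v_1$ is known up to a factor $e^\eta$. So $\iota\le H(\lfloor\eta^{-1}\log v_1\rfloor)+N\eta$, and hence $\iota=o(N)$. Put
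\[
d=\big\lceil T(\ell/T+\iota/N)^{1/2}\big\rceil .
\]
Then $d\to\infty$, $d=o(T)$ and $T\iota+N\ell=o(Nd)$. The sequence $L(\cF_j)$ decreases in $[0,2N\log\kappa]$, so some multiple $m\le h/2$ of $2d$ satisfies
\begin{equation}\label{flat}
L(\cF_m)-L(\cF_{m+2d})=O(Nd/h)=o(N).
\end{equation}
Write $U=(\bm v,\Z')$. Given the factors, $(\Sig,\cF_m)$ depends on $\bm v$ only through the vectors $v_t\bm g_t$. Hence $I(\Sig;\bm v\mid\cF_m)\le T\iota$. Since $\tr\Sig\le\kappa N$ and $\lambda_{\min}(\Sig-\lambda\I)\ge1/(2\kappa)$, we also have $I(\Sig;\Z'\mid\cF_m,\bm v)\le\frac12Nk\log(2\kappa^2)$. Therefore
\begin{equation}\label{side}
I(\Sig;U\mid\cF_m)=o(Nd).
\end{equation}

\emph{Step 2: the information in one contrast.} We show that, uniformly in $j\le h-d$,
\begin{equation}\label{one}
I(\Sig;\D_{j+1}\mid\cF_j)\ge L(\cF_{j+d})-\tfrac12L(\cF_j)-o(N).
\end{equation}
Fix $\eta>0$ and let $J=\lfloor\eta^{-1}\log s_{j+1}\rfloor$. This variable is independent of $(\Sig,\cF_j)$ and has finite entropy. Then $\D'=e^{-\eta J}\D_{j+1}=s'\z_{j+1}$ with $1\le s'<e^\eta$. Apply Lemma~\ref{entropy} given $(\cF_j,J)$, with $\A=s'^2\Sig$:
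\[
\ent(\D'\mid\cF_j,J)\ge c_N+\E\log\det\hS_{\cF_{j+1},J}-\tfrac12\E\log\det\hS_{\cF_j}-N\eta .
\]
On the other hand, $\ent(\D'\mid\Sig,\cF_j,J)\le c_N+\frac12\E\log\det\Sig+N\eta$. Subtracting, and removing the conditioning on $J$, we get
\begin{equation}\label{withJ}
I(\Sig;\D_{j+1}\mid\cF_j)\ge L(\cF_{j+1},J)-\tfrac12L(\cF_j)-2N\eta-H(J).
\end{equation}

It remains to replace $J$ by further contrasts. Let $\Lambda(\A)=\tr(\A\Sig)-\log\det(\A\Sig)-N$. This loss lies in $[0,CN]$ when $\A^{-1}\in\cC$. The minimum of $\E\Lambda(\A)$ over such $\mathcal G$-measurable $\A$ is $L(\mathcal G)$, attained at $\A=\hS_{\mathcal G}^{-1}$. Write $\hS^{-1}_{\cF_{j+1},J}=\A_J$, where each $\A_a$ is $\cF_{j+1}$-measurable and $\A_a^{-1}\in\cC$.

Fix $a_0$. For $|a|\le a_0$, estimate $\tr(\A_a\Sig)$ by the average of $\D_b^\top\A_a\D_b/\E s_b^2$ over $j+2\le b\le j+d$. Given $(\Sig,\cF_{j+1})$, the variable $\D_b^\top\A_a\D_b/N$ is $s_b^2$ times an independent variable with second moment at most $3\kappa^4$. These variables are uniformly integrable, so the estimation error is $o(N)$ in $L^1$, uniformly. Choosing the $a$ with the smallest estimated loss gives
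\[
L(\cF_{j+d})\le\E\min_{|a|\le a_0}\Lambda(\A_a)+o(N)\le L(\cF_{j+1},J)+CN\,\P(|J|>a_0)+o(N).
\]
Insert this in \eqref{withJ}. Letting $a_0\to\infty$ and then $\eta\to0$ proves \eqref{one}.

\emph{Step 3: conclusion.} Let $\mathbf D=(\D_{m+1},\dots,\D_{m+d})$. It is obtained from $\z_{m+1},\dots,\z_{m+d}$ by independent scaling. So
\begin{align*}
\tfrac d2L(\cF_m,U)&\ge I(\Sig;\z_{m+1},\dots,\z_{m+d}\mid\cF_m,U)\ge I(\Sig;\mathbf D\mid\cF_m,U)\\
&\ge I(\Sig;\mathbf D\mid\cF_m)-I(\Sig;U\mid\cF_m)\\
&\ge d\{L(\cF_{m+2d})-\tfrac12L(\cF_m)\}-o(Nd).
\end{align*}
The last line uses the chain rule, \eqref{side} and \eqref{one}. By \eqref{flat}, it equals $\frac d2L(\cF_m)-o(Nd)$. \hfill$\Box$

\subsection{Proof of Lemma \ref{tests}}
Fix $0<\lambda\le1/(2\kappa)$ and put $k=\lceil2\theta^2\ell/\lambda\rceil$. Take $\Z'$ as in Lemma~\ref{sat}. Let $\bm\Xi$ be an independent $N\times k$ standard normal matrix with rows $\bm\xi_i^\top$, and put
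\[
\Z=\Z'+\sqrt\lambda\,\bm\Xi .
\]
Given $(\Sig,\cS)$, the columns of $\Z$ are i.i.d.\ $N(\bm0,\Sig)$. We bound $\sum_iI(\bm\xi_i;\Z,\cS)$ from both sides.

\emph{Step 1: upper bound.} The function $4\log\det\A-\log\det(\A-\lambda\I)$ is concave on $\cC$. Indeed, in an eigenbasis of $\A$ with eigenvalues $a_j\ge2\lambda$, its second derivative in a symmetric direction $\mathbf H$ is
\[
\sum_{j,l}H_{jl}^2\Big\{\frac1{(a_j-\lambda)(a_l-\lambda)}-\frac4{a_ja_l}\Big\}\le0 .
\]
Jensen's inequality and Lemma~\ref{sat} therefore give
\[
0\le\E\log\det(\hS-\lambda\I)-\E\log\det(\hS_{\mathcal G}-\lambda\I)\le4\{L(\cF_m)-L(\mathcal G)\}=o(N),
\]
uniformly over $\sigma$-fields $\mathcal G$ between $\cF_m$ and $\sigma(\cS,\Z')$. Apply Lemma~\ref{entropy} to each column of $\Z'$, given $\cS$ and the preceding columns. Summing over the columns yields the first of the bounds
\begin{align*}
\ent(\Z'\mid\cS)&\ge kc_N+\tfrac k2\E\log\det(\hS-\lambda\I)-o(Nk),\\
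\ent(\Z\mid\cS)&\le\ent(\Z\mid\cF_m)\le kc_N+\tfrac k2\E\log\det\hS .
\end{align*}
The rows of $\bm\Xi$ are independent of each other and of $(\cS,\Z')$. Hence
\[
\sum_iI(\bm\xi_i;\Z,\cS)\le I(\bm\Xi;\Z\mid\cS)=\ent(\Z\mid\cS)-\ent(\Z'\mid\cS)
\le\frac{k\lambda}{2(1-\kappa\lambda)}\E\tr\hS^{-1}+o(Nk).
\]
Now $\E(\sigma_i^2\mid\cF_m)=1/(\hS^{-1})_{ii}$, so $\E(\hS^{-1})_{ii}\le\E\sigma_i^{-2}\le\kappa$. Since $k\lambda/(2\ell)\to\theta^2$,
\begin{equation}\label{upper}
\frac1{N\ell}\sum_iI(\bm\xi_i;\Z,\cS)\le\frac1N\sum_i\E\frac{\theta^2}{\sigma_i^2}+2\kappa^2\theta^2\lambda+o(1).
\end{equation}

\emph{Step 2: lower bound.} Put $\bm u_i=\bm\xi_i/\|\bm\xi_i\|$. Using independent randomization, let $d_i\in\{0,1\}$ equal one with probability $\varphi_i(\Z\bm u_i)$. Define
\[
\hat\rho_i=\frac{\w_i^\top\Z\bm u_i}{\|\Z^\top\w_i\|},\qquad F_i=\max\{\ell d_i,\ (1-\lambda)k\hat\rho_i^2/2\}.
\]
Let $\E_i'$ denote expectation when $\bm\xi_i$ is replaced by a copy independent of $(\Sig,\Z,\cS)$. Under this law $\Z\bm u_i\sim N(\bm0,\Sig)$ given $(\Sig,\cS)$, so $\E_i'd_i=\E\varphi_i(\z_0)$. Also, $\hat\rho_i$ is then a coordinate of a uniform unit vector in $\mathbb R^k$. The even moments of $\sqrt k\hat\rho_i$ are at most those of $N(0,1)$, so $\E_i'\exp\{(1-\lambda)k\hat\rho_i^2/2\}\le\lambda^{-1/2}$. Thus
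\[
\frac1N\sum_i\E_i'e^{F_i}\le e^\ell C\pi+\lambda^{-1/2}=C+\lambda^{-1/2}.
\]
The variational formula for relative entropy gives $I(\bm\xi_i;\Z,\cS)\ge\E F_i-\log\E_i'e^{F_i}$. By concavity of the logarithm, the average of the last term over $i$ is at most $\log(C+\lambda^{-1/2})$.

Under the original law and given $(\Sig,\cS)$, $\hat\rho_i$ is the uncentered sample correlation of $k$ i.i.d.\ centered normal pairs. Their correlation is $\sqrt\lambda/\sigma_i$, because $w_{ii}=1$. Hence $\E|k\hat\rho_i^2/(2\ell)-\theta^2/\sigma_i^2|\to0$ uniformly in $i$. For $a\ge0$ we have $\max(d_i,a)=a+d_i(1-a)_+$. Therefore
\begin{equation}\label{lower}
\frac1{N\ell}\sum_iI(\bm\xi_i;\Z,\cS)\ge\frac1N\sum_i\E\Big\{\frac{\theta^2}{\sigma_i^2}+d_i\Big(1-\frac{\theta^2}{\sigma_i^2}\Big)_+\Big\}-\kappa\theta^2\lambda-o(1).
\end{equation}
Comparing \eqref{upper} and \eqref{lower},
\begin{equation}\label{gap}
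\frac1N\sum_i\E\big\{\varphi_i(\Z\bm u_i)(1-\theta^2/\sigma_i^2)_+\big\}\le3\kappa^2\theta^2\lambda+o(1).
\end{equation}

\emph{Step 3: return to the testing problem.} Given $(\Sig,\cS)$, we have $\Z\bm u_i=\bm\zeta+\sqrt\lambda\|\bm\xi_i\|\e_i$, where $\bm\zeta\sim N(\bm0,\Sig-\lambda\e_i\e_i^\top)$ is independent of $\bm\xi_i$. The vector $\z_0+\theta\varrho_T\sqrt{2\ell}\,\e_i$ has the same conditional law as $\bm\zeta+(\theta\varrho_T\sqrt{2\ell}+\sqrt\lambda g)\e_i$, with an independent $g\sim N(0,1)$.

The covariance of $\bm\zeta$ is at least $\I/(2\kappa)$. So a shift by $a\e_i$ changes its law by at most $\sqrt\kappa|a|$ in total variation. Moreover, $\E|\|\bm\xi_i\|-\sqrt k|\le\sqrt2$ and $|\sqrt{k\lambda}-\theta\sqrt{2\ell}|\le\sqrt\lambda$. The two conditional laws are therefore within total variation distance
\[
\min\big\{1,\ 4\sqrt{\kappa\lambda}+\theta\sqrt{2\kappa\ell}\,|\varrho_T-1|\big\}.
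\]
Since $\ell=o(T)$, this has expectation at most $4\sqrt{\kappa\lambda}+o(1)$. The factor $(1-\theta^2/\sigma_i^2)_+$ is a function of $(\Sig,\cS)$ with values in $[0,1]$. By \eqref{gap}, the upper limit of the expression in the lemma is at most $3\kappa^2\theta^2\lambda+4\sqrt{\kappa\lambda}$. That expression does not depend on $\lambda$, so letting $\lambda\to0$ completes the proof. \hfill$\Box$

\end{document}
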